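# A Locally Optimal Ability Estimation for Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Computerized adaptive testing (CAT) tries to recover from a few answers the ability $\theta^*$ that a student would be assigned after answering the whole question bank. The BECAT framework bounds the error of this estimate for strongly convex losses, but its bound does not tend to zero as the test grows. Random sampling gives mean squared error $O(1/T)$ after $T$ questions, a rate that reflects only the hardest banks and students. In this paper, we bound the error on every bank and at every ability level, without assuming that the student follows the response model. We propose a Locally Optimal CAT framework (LOCAT), whose error is at most three times a local modulus of continuity, and we prove that the same modulus limits every adaptive test. For $d$-dimensional logistic item response theory, the two bounds differ by a constant factor in error and a factor $O(d\log 2d)$ in test length, independently of the question parameters and the regularization. Other strongly convex losses are covered through a gradient sketch. On an explicit bank and class of students, LOCAT has mean squared error $O(T^{-2}\log^4T)$, while every non-adaptive test has $\Omega(T^{-3/2})$.

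## 1 Introduction

Online courses and standardized exams keep thousands of calibrated questions, but a student can answer only a few. A CAT system therefore chooses each question in light of the previous answers, and turns the answers into a score through a model such as Item Response Theory (IRT).

Zhuang et al. [1] proposed to judge that score against $\theta^*$, the minimizer of the student's loss on the entire bank. Their method, BECAT, selects questions whose expected gradients cover those of the bank. For an $\alpha$-strongly convex loss, their main theorem states

$$\mathbb E\|\theta^{t+1}-\theta^*\|^2\le\frac{2\epsilon D\alpha+\sigma_l^2+2\sigma_fD\alpha H_p(\theta^t,\theta^*)}{\alpha^2}.\tag{1}$$

Here $\epsilon$ is the gradient approximation error, $\sigma_l$ and $\sigma_f$ bound the gradients of the loss and of the model, $D$ bounds the distance to $\theta^*$, and $H_p\ge1$ measures the mismatch of the pseudo-labels. The right side never falls below $\sigma_l^2/\alpha^2$.

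Removing this floor is easy: stochastic gradient descent on random questions gives $O(\sigma_l^2/(\alpha^2T))$ [2]. Optimal subsampling and active inference improve the asymptotic variance [3, 4, 5]. These results leave open the question that a test designer faces: *on this bank, at this ability level and with this test length, how accurately can $\theta^*$ be estimated?*

We answer it by measuring how far apart the abilities of two students can be when no single question separates them well. The main contributions are:

- We replace Eq.(1) by a non-asymptotic local bound that holds for arbitrary responses (Theorem 1). It is achieved by a new selection algorithm whose steps are convex programs.
- We prove a lower bound in terms of the same quantity, for every bank and every adaptive test (Theorem 2). The dependence of Theorem 1 on the dimension is optimal up to a logarithm.
- We determine the exact worst-case mean squared error over L2-regularized convex Lipschitz losses, for every bank size and test length (Theorem 3).

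## 2 Problem Definitions of CAT

### 2.1 Preliminaries

The bank has $n$ questions, and the ability space $\Theta\subseteq\mathbb R^d$ is closed and convex. Answer $y_i\in\{0,1\}$ to question $i$ has a known differentiable loss $l_i(\theta;y_i)$, which includes any regularizer. For a *profile* $q\in[0,1]^n$, define

$$L_q(\theta)=\frac1n\sum_{i=1}^n\big[q_il_i(\theta;1)+(1-q_i)l_i(\theta;0)\big],\qquad\theta(q)=\arg\min_{\theta\in\Theta}L_q(\theta).$$

We assume that $L_y$ is $\alpha$-strongly convex for each $y\in\{0,1\}^n$. By averaging, so is every $L_q$. We also assume that $g_i(\theta)=\nabla l_i(\theta;1)-\nabla l_i(\theta;0)$ has norm at most $\sigma$. The gradient bound of [1] gives this with $\sigma=2\sigma_l$.

Strong convexity and first-order optimality give

$$\alpha\|\theta(q')-\theta(q)\|\le\Big\|\frac1n\sum_i(q_i'-q_i)\,g_i(\theta(q))\Big\|.\tag{2}$$

**Definition 1** (Full-response estimation). A student is an unknown profile $p$. Each time question $i$ is asked, the student returns an independent answer $Y_i\sim\mathrm{Bernoulli}(p_i)$. A test of length $T$ asks at most $T$ questions, adaptively and possibly at random, and estimates $\theta^*=\theta(p)$.

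The target of [1] is the case of a *response vector* $p=y\in\{0,1\}^n$. A repeated question is then answered from the record, so nobody sees a question twice. No relation between $p$ and the IRT model is assumed.

Our algorithm sees the losses through a *$(k,\eta)$-sketch*. This consists of vectors $a_1,\dots,a_n\in\mathbb R^k$ and matrices $\Psi(\theta)\in\mathbb R^{d\times k}$ such that

$$\frac1n\sum_i\|g_i(\theta)-\Psi(\theta)a_i\|\le\eta\quad\text{for all }\theta\in\Theta.$$

Write $Aq=\frac1n\sum_iq_ia_i$. By Eq.(2),

$$Aq=Aq'\ \Longrightarrow\ \|\theta(q)-\theta(q')\|\le\eta/\alpha.\tag{3}$$

The main example is L2-regularized logistic IRT:

$$l_i(\theta;y)=\log(1+e^{a_i^\top\theta-b_i})-y(a_i^\top\theta-b_i)+\tfrac\alpha2\|\theta\|^2.$$

Here $g_i=-a_i$, so **$k=d$ and $\eta=0$**. For any other loss, grouping the $g_i$ around $k$ representatives with average error at most $\eta$, in the spirit of [1], gives a $(k,\eta)$-sketch. By passing to their span, we may assume that the $a_i$ span $\mathbb R^k$.

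### 2.2 A Local Definition of Difficulty

We compare two profiles by the Hellinger distance of the question that separates them best:

$$h(q,q')^2=\max_i\Big[\big(\sqrt{q_i}-\sqrt{q_i'}\big)^2+\big(\sqrt{1-q_i}-\sqrt{1-q_i'}\big)^2\Big].$$

The usual comparisons with total variation and $\chi^2$ distance read

$$\|q-q'\|_\infty\le h(q,q'),\qquad h(q,q')^2\le2\|q-q'\|_\infty,\qquad h(q,q')^2\le\max_i\frac{(q_i-q_i')^2}{q_i(1-q_i)}.\tag{4}$$

**Definition 2** (Local modulus). For an attainable ability $\vartheta\in\theta([0,1]^n)$, let

$$\omega(\vartheta,\varepsilon)=\max_{h(q,q')\le\varepsilon}\Big\{\|\theta(q')-\theta(q)\|-\|\theta(q)-\vartheta\|\Big\}.$$

The first term is the ability gap between two nearly indistinguishable students. The second discounts pairs that lie far from $\vartheta$. By Eqs.(2) and (4),

$$0\le\omega(\vartheta,\varepsilon)\le\sigma\varepsilon/\alpha.\tag{5}$$

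Section 4 shows that $\omega$ can be nearly quadratic in $\varepsilon$. The definition is a local version of the modulus of Donoho and Liu [6].

## 3 The LOCAT framework

LOCAT maintains a compact convex set $P$ of candidate profiles and refines it in stages. Each stage estimates $Ap$ at a resolution $\varepsilon$, which is halved from one stage to the next.

**Optimization.** Let $\tau_i(q)=\sqrt{q_i(1-q_i)+\varepsilon^2}$. A stage first finds a saddle point $(B,q^0)$ of

$$\min_{B\succ0}\ \max_{q\in P}\ \ \frac1n\sum_i\tau_i(q)\|Ba_i\|-\log\det B.\tag{6}$$

This is Lewis's change of basis [7], made robust over $P$. Write $Ba_i/n=w_iu_i$ with $w_i\ge0$ and $\|u_i\|=1$, and set

$$G(q)=\sum_iw_i\tau_i(q)\,u_iu_i^\top.$$

Appendix A shows that the saddle point exists and that

$$G(q^0)=I,\qquad\operatorname{tr}G(q)\le k\quad\text{for all }q\in P.\tag{7}$$

A *probe* with pseudo-labels $q\in P$ asks at most one question. It chooses question $i$ with probability $w_i\tau_i(q)/k$ and returns

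$$X=k\,\frac{Y_i-q_i}{\tau_i(q)}\,u_i.$$

With the remaining probability it asks nothing and returns $X=0$. Thus $\mathbb EX=BA(p-q)$ and $\|X\|\le k/\varepsilon$. Wrong pseudo-labels can add variance, but they do not bias the estimate $Aq+B^{-1}X$ of $Ap$.

### 3.1 Variance-Calibrated Pseudo-Labels

If the pseudo-labels were correct, we would have $\mathbb EXX^\top\preceq kG(q)$. A short test cannot learn $n$ correct pseudo-labels. It can, however, learn pseudo-labels that satisfy a relaxed form of this one matrix inequality. We do so with matrix multiplicative weights [8, 9].

**Procedure Stage$(P,\varepsilon,\Lambda)$.** Set $m=\lceil400k\Lambda/\varepsilon^2\rceil$ and $W_0=0$, and solve Eq.(6).

1. For $t=1,\dots,m$, choose $q^t\in\arg\max_{q\in P}\operatorname{tr}(e^{W_{t-1}}G(q))$, draw a probe $X_t$ with $q^t$, and set
$$W_t=W_{t-1}+\frac{\varepsilon^2}{k^2}X_tX_t^\top-\frac{6\varepsilon^2}{k}G(q^t).$$
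2. Let $\tilde q=\frac1m\sum_{t=1}^mq^t$. Draw $m$ fresh probes with $\tilde q$, and call their mean $\bar X$.
3. Return $\hat\mu=A\tilde q+B^{-1}\bar X$, $\ \bar q=(q^0+\tilde q)/2$, and $Z=\{Az:\ |z_i|\le\varepsilon\tau_i(\bar q)\text{ for all }i\}$.

**Lemma 1.** *Let $P\subseteq[0,1]^n$ be compact and convex with $p\in P$. Let $0<\varepsilon\le1/8$ and $\Lambda\ge1$. The stage asks at most $2m$ questions and returns $\bar q\in P$. With probability at least $1-6ke^{-\Lambda}$, we have $\hat\mu-Ap\in Z$.*

---

**Algorithm 1:** The LOCAT framework

**Require:** a sketch, a test length $T$, and $\delta\in(0,1)$.

**Initialize:** $P_0=[0,1]^n$, $\varepsilon_j=2^{-j}/8$, and $o=(\frac12,\dots,\frac12)$. Let $J$ be the largest integer with $1200k\log(12k/\delta)/\varepsilon_J^2\le T$. If $J<1$, output $\theta(o)$.

1. For $j=0,\dots,J$:
   - Set $\Lambda_j=\log(12k/\delta)+(J-j)\log2$ and $(\hat\mu_j,\bar q^j,Z_j)\leftarrow\mathrm{Stage}(P_j,\varepsilon_j,\Lambda_j)$.
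   - Set $P_{j+1}=\{q\in[0,1]^n:\hat\mu_j-Aq\in Z_j\}$. If this is empty, use $[0,1]^n$.
2. With $\rho=50\varepsilon_J^2$, find $\hat q\in[0,1]^n$ such that $A\hat q=(1-\rho)\hat\mu_J+\rho Ao$. If none exists, take $\hat q=o$.

**Output:** $\theta^T=\theta(\hat q)$.

---

**Theorem 1** (Local estimation error bound). *For every bank with a $(k,\eta)$-sketch, every student and every $T\ge1$, LOCAT asks at most $T$ questions. With probability at least $1-\delta$,*

$$\|\theta^T-\theta^*\|\le3\,\omega(\theta^*,\varepsilon^+)+\frac{3\eta}\alpha,\qquad\text{where}\quad\varepsilon^+=560\sqrt{\frac{k\log(12k/\delta)}T}.\tag{8}$$

*Moreover,*

$$\mathbb E\|\theta^T-\theta^*\|^2\le9\Big(\omega(\theta^*,\varepsilon^+)+\frac\eta\alpha\Big)^2+\frac{\delta\sigma^2}{\alpha^2}.$$

Proofs are given in the appendices. Both the floor and the term $H_p$ of Eq.(1) are gone. For logistic IRT, the bound (8) depends on $\alpha$, $n$ and the question parameters only through $\omega$. It has no condition number and needs no initial estimate.

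The next theorem shows that no test can avoid $\omega$.

**Theorem 2** (Local lower bound). *Let $\delta\le1/16$ and $\varepsilon^-=\min\{1,\sqrt{\log(1/(8\delta))/(2T)}\}$. For every bank and attainable $\vartheta$, there is $\Delta\ge\omega(\vartheta,\varepsilon^-)$ such that the following holds for every test $\hat\theta$ of length $T$.*

*(a) Some profile $p$ with $\|\theta(p)-\vartheta\|\le2\Delta$ has $\Pr\big(\|\hat\theta-\theta(p)\|\ge\Delta/2\big)\ge2\delta$.*

*(b) Let $\zeta=\frac\sigma\alpha\sqrt{2\log(1/\delta)/n}$. Some response vector $y$ with $\|\theta(y)-\vartheta\|\le2\Delta+\zeta$ has $\Pr\big(\|\hat\theta-\theta(y)\|\ge\Delta/2-\zeta\big)\ge\delta$.*

Together, the theorems let LOCAT compete with any other test, including one tuned to a particular range of abilities.

**Corollary 1.** *Consider logistic IRT with $\delta\le1/16$ and $T\ge\log(1/\delta)$. Let $R:\Theta\to[0,\infty)$ be $\frac18$-Lipschitz. Suppose that some test of length $T$ has error at most $R(\theta^*)$ with probability at least $1-\delta$, for every profile. Then LOCAT with length $O(Td\log2d)$ has error at most $12R(\theta^*)$ with probability at least $1-\delta$, for every profile. The implied constant is universal, and LOCAT does not know $R$.*

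For the classical two-parameter logistic model, $d=1$. LOCAT is then optimal in this sense up to universal constants on every bank.

The constant in Eq.(8) is too large to certify very short tests. For those, and for losses without a small sketch, we give a dimension-free bound with the exact worst-case constant.

**Theorem 3** (Exact worst-case error). *Let $\Theta=\mathbb R^d$ and $l_i(\theta;y)=f_i(\theta;y)+\frac\alpha2\|\theta\|^2$, with $f_i$ convex and $\|\nabla f_i\|\le\sigma_0$. Let $1\le T<n$ and $c=\frac{n-T}{T(n-1)}$. Draw a uniform subset $S$ of size $T$, and let $\hat\theta$ minimize $\frac1T\sum_{i\in S}f_i(\theta;y_i)+\frac{(1+\sqrt c)\alpha}2\|\theta\|^2$. For every response vector,*

$$\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{\sigma_0^2}{\alpha^2}\cdot\frac c{(1+\sqrt c)^2}.$$

*On some bank of this form, no adaptive test of length $T$ has a smaller worst-case mean squared error.*

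At the length $T=20$ used in [1], the factor $c/(1+\sqrt c)^2$ is below $0.034$.

**Complexity Analysis of LOCAT.** There are $O(\log T)$ stages. Each solves one convex–concave problem in $O(n+k^2)$ variables. Each calibration step maximizes a separable concave function over a polytope described by $O(n)$ variables and $O(n+k)$ constraints. The output requires one linear program and one minimization of $L_{\hat q}$. The analysis assumes that these convex programs are solved exactly.

## 4 Results and Discussion

We examine the bound analytically on two logistic banks, both with $\Theta=\mathbb R^d$, $\alpha=1$ and $b_i=0$.

**Bank 1: The gain from adaptivity.** Let $T=K^2\ge4$ for an integer $K$, let $n\ge1200T$ be a multiple of $K$, and let $a_i=(1,i/n)$. Split the bank into $K$ equal consecutive bands. Let $\mathcal Y$ contain the response vectors that are $0$ before some band, $1$ after it, and arbitrary inside it.

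**Proposition 1.** *With $\delta=T^{-2}$, LOCAT has mean squared error $O(T^{-2}\log^4T)$ for every $y\in\mathcal Y$. Every test that chooses its questions independently of the answers has mean squared error $\Omega(T^{-3/2})$ for some $y\in\mathcal Y$.*

LOCAT is not told that $y\in\mathcal Y$. The lower bound covers uniform sampling, Lewis-weight sampling and every coreset built without labels, with any estimator.

**Bank 2: The role of the dimension.** Take $d$ equal blocks of questions, with $a_i=e_j$ in block $j$.

**Proposition 2.** *Suppose that a test of length $T\ge d$ on this bank has error at most $C\omega(\theta^*,\varepsilon)$ with probability greater than $5/6$, for every profile. Then $\varepsilon\ge\sqrt{d/T}/(35C)$.*

Hence the factor $k$ in Eq.(8) cannot be removed.

## 5 Related Works

**Computerized Adaptive Testing.** Chang and Ying [10] and Lee and Li [11] analyze information-based selection asymptotically, assuming that the IRT model is correct. The full-response target, and the use of soft pseudo-labels for it, come from BECAT [1], which builds on gradient coresets [12]. A later greedy method controls gradient bias and Hessian stability [13]. We keep the target of [1] but change both the selection rule and the estimator.

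**Data Efficiency.** Optimal subsampling and active inference [3, 4, 5] use inverse-probability weighting and prove asymptotic guarantees. Our probe is a prediction-corrected estimator of the kind used in [4]. Aronow and Lopatto [14] find the minimax unbiased strategy for a scalar total of bounded outcomes. Lewis weights [7, 15] give non-adaptive label bounds of order $d\log d/\varepsilon^2$ for $\ell_1$ regression [16]. Zhou, Price and Nguyen [17] compete polynomially with the best active learner when the logistic model is correct. Theorem 3 extends the shrinkage estimator of Hodges and Lehmann [18] from means to convex losses, and its lower bound is their argument.

**Local Minimax Theory.** Two-point moduli govern the estimation of scalar linear functionals over convex models [6, 19], and local versions appear in [20, 21]. For interactive problems with convex model classes, decision–estimation coefficients give general minimax bounds [22, 23]. Those bounds are global, involve an optimization over designs, and leave a gap given by the logarithm of a covering number. For logistic IRT, Theorem 1 attains a local two-point modulus for a nonlinear vector target, with a gap that depends only on $d$. Choosing pseudo-labels so that they pass a statistical test follows the idea of defensive forecasting [24].

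## 6 Conclusion

This paper bounds the error of full-response ability estimation from above and below by one local modulus, with no assumption on the student's responses. Several limitations remain. The bounds differ by a factor $O(k\log2k)$ in test length, and $k$ can be large for non-logistic losses. For fixed response vectors, the lower bound loses an additive term of order $n^{-1/2}$, so we do not claim local optimality for tests that use much of the bank. We have not optimized the constants or evaluated LOCAT empirically.

## A Proofs of Lemma 1

We use three standard inequalities.

- *Golden–Thompson:* $\operatorname{tr}e^{C+D}\le\operatorname{tr}(e^Ce^D)$ for symmetric $C,D$.
- *Lieb–Jensen* [25, Corollary 3.3]: $\mathbb E\operatorname{tr}e^{C+D}\le\operatorname{tr}\exp(C+\log\mathbb Ee^D)$ for fixed symmetric $C$ and random symmetric $D$.
- *Bernstein:* the mean $\xi$ of $m$ independent centered variables, with variance at most $v$ and magnitude at most $b$, satisfies $\Pr(|\xi|>x)\le2\exp(-mx^2/(2v+2bx/3))$.

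*Proof.* **Step 1: The basis.** Let $F(B,q)$ be the objective of Eq.(6). It is continuous, convex in $B$ and concave in $q$.

Since $\tau_i\ge\varepsilon$ and the $a_i$ span $\mathbb R^k$, we have $F(B,q)\ge c_0\|B\|-\log\det B$ for some $c_0>0$. The set of $B\succ0$ on which this lower bound is at most $\max_qF(I,q)$ is compact and convex. It contains $I$, and every $B$ outside it is worse than $I$ for every $q$. The minimax theorem on this set therefore gives a saddle point $(B,q^0)$ of Eq.(6).

By polar decomposition, $B$ also minimizes $F(\cdot,q^0)$ over all matrices with positive determinant. Differentiating along $(I+tE)B$ at $t=0$ gives $\operatorname{tr}(EG(q^0))=\operatorname{tr}E$ for every matrix $E$. Thus $G(q^0)=I$. Maximality of $q^0$ gives $\operatorname{tr}G(q)\le\operatorname{tr}G(q^0)=k$ on $P$. This proves Eq.(7).

**Step 2: Calibration.** A probe with $q$ has $\mathbb EXX^\top=kM(q)$, where

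$$M(q)=\sum_iw_i\,\frac{p_i(1-q_i)^2+(1-p_i)q_i^2}{\tau_i(q)}\,u_iu_i^\top.$$

Let $\beta_i=w_iu_i^\top e^{W_{t-1}}u_i\ge0$. The point $q^t$ maximizes $\sum_i\beta_i\tau_i(q)$ over the convex set $P$, which contains $p$. Hence

$$\sum_i\beta_i\frac{(1-2q^t_i)(p_i-q^t_i)}{\tau_i(q^t)}\le0.$$

The numerator in $M(q)$ equals $q_i(1-q_i)+(1-2q_i)(p_i-q_i)$, and $q_i(1-q_i)\le\tau_i(q)^2$. Therefore

$$\operatorname{tr}\big(e^{W_{t-1}}(M(q^t)-G(q^t))\big)\le0.\tag{9}$$

Put $U_t=\varepsilon^2X_tX_t^\top/k^2$ and $V_t=6\varepsilon^2G(q^t)/k$. Then $0\preceq U_t\preceq I$ and, by Eq.(7), $0\preceq V_t\preceq I/4$. We have $e^x\le1+x+x^2$ on $[-1,1]$, and

$$(U_t-V_t)^2\preceq2U_t^2+2V_t^2\preceq2U_t+V_t/2.$$

So $e^{U_t-V_t}\preceq I+3U_t-V_t/2$. Writing $\mathbb E_t$ for expectation given the history before probe $t$,

$$\mathbb E_te^{U_t-V_t}\preceq I+\frac{3\varepsilon^2}k\big(M(q^t)-G(q^t)\big).$$

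Golden–Thompson and Eq.(9) now give $\mathbb E_t\operatorname{tr}e^{W_t}\le\operatorname{tr}e^{W_{t-1}}$. Hence $\mathbb E\operatorname{tr}e^{W_m}\le k$.

Next, $e^{-U_t}\preceq I-U_t/2$, so $\log\mathbb E_te^{-U_t}\preceq\mathbb E_te^{-U_t}-I\preceq-\frac12\mathbb E_tU_t$. Let $W'=\sum_t(\frac12\mathbb E_tU_t-U_t)$. Applying Lieb–Jensen one step at a time, with monotonicity of the trace exponential, gives $\mathbb E\operatorname{tr}e^{W'}\le k$.

By Markov's inequality, both $W_m\preceq\Lambda I$ and $W'\preceq\Lambda I$ hold with probability at least $1-2ke^{-\Lambda}$. Add them and use $\mathbb E_tU_t=\varepsilon^2M(q^t)/k$ to obtain

$$\frac1m\sum_tM(q^t)\preceq\frac{12}m\sum_tG(q^t)+\frac{4k\Lambda}{m\varepsilon^2}I.$$

Each $\tau_i$ is concave, so $G$ is concave in the semidefinite order. The function $x^2/s$ is jointly convex and nonincreasing in $s>0$, so $M$ is convex. It follows that $M(\tilde q)\preceq12G(\tilde q)+I$. The matrix $\Gamma=G(\bar q)$ satisfies $\Gamma\succeq(I+G(\tilde q))/2$. Thus

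$$\Gamma\succeq I/2,\qquad M(\tilde q)\preceq24\,\Gamma.\tag{10}$$

**Step 3: Estimation.** Condition on a first phase for which Eq.(10) holds, and write $\tau_i=\tau_i(\bar q)$. Every $x\in\mathbb R^k$ satisfies

$$x=\Gamma\Gamma^{-1}x=\sum_iw_i\tau_iu_i\,(u_i^\top\Gamma^{-1}x).\tag{11}$$

Let $e=B(\hat\mu-Ap)=\bar X-\mathbb E\bar X$ and $\xi_i=u_i^\top\Gamma^{-1}e$. Each $\xi_i$ is a mean of $m$ independent centered variables. By Eq.(10), they have magnitude at most $4k/\varepsilon$ and variance at most

$$k\,u_i^\top\Gamma^{-1}M(\tilde q)\Gamma^{-1}u_i\le48k.$$

For $x\ge\varepsilon/2$, the denominator in Bernstein's inequality is at most $195kx/\varepsilon$. So $\Pr(|\xi_i|>x)\le2e^{-2\Lambda x/\varepsilon}$, and integration gives

$$\mathbb E(|\xi_i|-\varepsilon/2)_+\le\varepsilon e^{-\Lambda}.$$

Let $\xi_i'$ be $\xi_i$ clipped to $[-\varepsilon/2,\varepsilon/2]$, and let $r=\sum_iw_i\tau_iu_i(\xi_i-\xi_i')$. Since $\sum_iw_i\tau_i\le k$, we have $\mathbb E\|r\|\le k\varepsilon e^{-\Lambda}$. Thus $\|r\|\le\varepsilon/4$ except with probability $4ke^{-\Lambda}$.

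On this event, set $z_i=\tau_i(\xi_i'+u_i^\top\Gamma^{-1}r)$. Then $|z_i|\le\varepsilon\tau_i$. Applying Eq.(11) to $e$ and to $r$ gives $BAz=(e-r)+r=e$. Hence $\hat\mu-Ap=Az\in Z$. The total failure probability is at most $6ke^{-\Lambda}$. $\square$

## B Proofs of Theorem 1

*Proof.* If $J<1$, then $T<1200\cdot256\,k\log(12k/\delta)$, so $\varepsilon^+>1\ge h(p,o)$. Definition 2, applied to the pair $(p,o)$, gives Eq.(8).

Now let $J\ge1$, and write $\varepsilon=\varepsilon_J\le1/16$. Maximality of $J$ gives $8\varepsilon\le\varepsilon^+$.

**Step 1: Length and success probability.** The number of questions is at most

$$\sum_{j=0}^J\frac{802k\Lambda_j}{\varepsilon_j^2}\le\frac{802k}{\varepsilon^2}\Big(\frac43\log\frac{12k}\delta+\frac49\log2\Big)\le\frac{1200k\log(12k/\delta)}{\varepsilon^2}\le T.$$

If stage $j$ satisfies the conclusion of Lemma 1, then $p\in P_{j+1}$. By induction, all stages succeed with probability at least $1-\sum_j6ke^{-\Lambda_j}\ge1-\delta$. We work on this event.

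**Step 2: Controlling the pseudo-labels.** Fix $v\in\mathbb R^k$. Let $c_i=|v^\top a_i|/n$ and $N=\sum_ic_i$, and define

$$\gamma_v(q)=v^\top Aq-\min_{q'\in[0,1]^n}v^\top Aq'=\sum_{v^\top a_i\ge0}c_iq_i+\sum_{v^\top a_i<0}c_i(1-q_i).$$

This function is affine. It satisfies $\sum_ic_iq_i(1-q_i)\le\gamma_v(q)\le N$ and $\gamma_v(o)=N/2$. We claim that

$$\gamma_v(\bar q^j)\le2\gamma_v(p)+65\varepsilon_j^2N\qquad(0\le j\le J).\tag{12}$$

This holds for $j=0$ because $65\varepsilon_0^2>1$.

For the inductive step, both $\bar q^{j+1}$ and $p$ lie in $P_{j+1}$. Hence $A(\bar q^{j+1}-p)\in2Z_j$. Let $\tau_i=\tau_i(\bar q^j)$ at resolution $\varepsilon_j$. Using $2\varepsilon_j\tau_i\le\tau_i^2/8+8\varepsilon_j^2$,

$$\gamma_v(\bar q^{j+1})\le\gamma_v(p)+2\varepsilon_j\sum_ic_i\tau_i\le\gamma_v(p)+\tfrac18\gamma_v(\bar q^j)+\tfrac{65}8\varepsilon_j^2N\le\tfrac54\gamma_v(p)+65\varepsilon_{j+1}^2N.$$

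This proves Eq.(12).

**Step 3: Two indistinguishable students.** Write $\bar q=\bar q^J$, $p'=(1-\rho)p+\rho o$ and $\lambda=6\varepsilon^2$. Since $\rho=50\varepsilon^2\le1/3$, Eq.(12) gives, for every $v$,

$$\gamma_v(p')-\tfrac13\gamma_v(\bar q)-\lambda\gamma_v(o)\ge\big(\tfrac13-\rho\big)\gamma_v(p)+\big(25-\tfrac{65}3-3\big)\varepsilon^2N\ge0.$$

So the point $(Ap'-\frac13A\bar q-\lambda Ao)/(\frac23-\lambda)$ lies in every supporting half-space of the compact convex set $A[0,1]^n$. It therefore equals $Aq''$ for some $q''\in[0,1]^n$. The profile

$$q=\tfrac13\bar q+\lambda o+\big(\tfrac23-\lambda\big)q''$$

satisfies $Aq=Ap'$. With $\tau_i=\tau_i(\bar q)$ at resolution $\varepsilon$, concavity of $x(1-x)$ gives

$$q_i(1-q_i)\ge\tfrac13\bar q_i(1-\bar q_i)+\tfrac32\varepsilon^2\ge\tfrac13\tau_i^2+\tfrac34\varepsilon^2\ge\varepsilon\tau_i.\tag{13}$$

The last stage gives $\hat\mu_J-Ap=Az$ with $|z_i|\le\varepsilon\tau_i$. Set $q'=q+(1-\rho)z$. By Eq.(13), $q'\in[0,1]^n$. By Eqs.(4) and (13), $h(q,q')^2\le3\varepsilon^2$. Also $Aq'=(1-\rho)\hat\mu_J+\rho Ao$. So the final linear program is feasible, and $A\hat q=Aq'$.

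**Step 4: The error.** Write $\omega=\omega(\theta^*,\varepsilon^+)$. By Eq.(4), $h(p,p')^2\le\rho\le(8\varepsilon)^2$, so $\|\theta(p')-\theta^*\|\le\omega$. By Eq.(3), $\|\theta(q)-\theta^*\|\le\omega+\eta/\alpha$. Definition 2, applied to $(q,q')$, then gives

$$\|\theta(q')-\theta(q)\|\le2\omega+\eta/\alpha.$$

Finally, $\|\theta(\hat q)-\theta(q')\|\le\eta/\alpha$ by Eq.(3). Adding the last three bounds proves Eq.(8).

The output is always the ability of some profile, so by Eq.(2) its error never exceeds $\sigma/\alpha$. This gives the bound in expectation. $\square$

## C Proofs of Theorem 2 and Corollary 1

We use Le Cam's inequality. If two laws have Hellinger affinity $\kappa$, then every test between them has two error probabilities that sum to at least $\kappa^2/2$.

*Proof of Theorem 2.* Let $(q,q')$ attain $\omega(\vartheta,\varepsilon^-)$, and let $\Delta=\|\theta(q')-\theta(q)\|$. Then $\Delta\ge\omega(\vartheta,\varepsilon^-)$ and $\|\theta(q)-\vartheta\|\le\Delta$. Both abilities are therefore within $2\Delta$ of $\vartheta$.

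(a) Whichever question is asked, the two answer laws have affinity at least $1-(\varepsilon^-)^2/2\ge e^{-(\varepsilon^-)^2}$. Summing out the answers from last to first shows that the transcript laws have affinity $\kappa\ge e^{-T(\varepsilon^-)^2}$. The open balls of radius $\Delta/2$ around the two abilities are disjoint. So for one of the two profiles, $\hat\theta$ misses the corresponding ball with probability at least $\kappa^2/4\ge2\delta$.

(b) On response vectors, we may assume that the test never repeats a question. Take $p$ from (a) for this test, and draw independent $y_i\sim\mathrm{Bernoulli}(p_i)$. The transcript on $y$ then has the same law as the transcript on $p$.

The variable $\|\frac1n\sum_i(y_i-p_i)g_i(\theta(p))\|$ has mean at most $\sigma/(2\sqrt n)$. Changing one $y_i$ changes it by at most $\sigma/n$. By McDiarmid's inequality, it exceeds its mean by more than $\sigma\sqrt{\log(1/\delta)/(2n)}$ with probability at most $\delta$. Eq.(2) then gives $\|\theta(y)-\theta(p)\|\le\zeta$ with probability at least $1-\delta$.

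This event and the event in (a) hold together with probability at least $\delta$. Conditioning on $y$ yields the required response vector. $\square$

*Proof of Corollary 1.* Apply Theorem 2(a) to the competing test at an attainable $\vartheta$. Since $2\delta>\delta$,

$$\Delta/2\le R(\theta(p))\le R(\vartheta)+\Delta/4.$$

Thus $\omega(\vartheta,\varepsilon^-)\le4R(\vartheta)$. Moreover, $\log(12d/\delta)/\log(1/(8\delta))=O(\log2d)$ uniformly in $\delta\le1/16$. So a length $O(Td\log2d)$ makes $\varepsilon^+\le\varepsilon^-$, and Theorem 1 applies with $k=d$ and $\eta=0$. $\square$

## D Proofs of Theorem 3

*Proof.* The vectors $\nabla f_i(\theta^*;y_i)$ have mean $-\alpha\theta^*$ and total variance at most $\sigma_0^2-\alpha^2\|\theta^*\|^2$. Averaging over $S$ multiplies this variance by $c$. The gradient of the subset objective at $\theta^*$ therefore has mean $\sqrt c\,\alpha\theta^*$ and second moment at most

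$$c(\sigma_0^2-\alpha^2\|\theta^*\|^2)+c\alpha^2\|\theta^*\|^2=c\sigma_0^2.$$

The objective is $(1+\sqrt c)\alpha$-strongly convex, which proves the upper bound.

For the lower bound, let $x_i=2y_i-1$ and $f_i(\theta;y_i)=-\sigma_0x_i\theta_1$. In units of $\sigma_0/\alpha$, the target is the bank mean of the $x_i$, and the estimate is the sample mean divided by $1+\sqrt c$. The upper bound is an equality for every $y$.

Following [18], let the $y_i$ be independent coin flips with a common $\mathrm{Beta}(\beta,\beta)$ bias, where $\beta=\infty$ means fair coins. We may assume that a test asks exactly $T$ distinct questions. By exchangeability, their choice does not affect the Bayes risk. The posterior mean of the target is the sample mean multiplied by

$$\frac{T(n+2\beta)}{n(T+2\beta)}.$$

As $\beta$ ranges over $(0,\infty]$, this factor covers $[T/n,1)$. That interval contains $1/(1+\sqrt c)$, because $T\le(n-1)(n-T)$. The estimate is thus Bayes for some prior and has constant risk, so it is minimax. $\square$

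## E Proofs of Propositions 1 and 2

In both banks, $\theta(q)$ solves $\nabla\Phi(\theta)=Aq$, where $\Phi(\theta)=\frac1n\sum_i\log(1+e^{a_i^\top\theta})+\frac12\|\theta\|^2$.

*Proof of Proposition 1.* Here $I\preceq\nabla^2\Phi\preceq\frac32I$, so

$$\tfrac23\|A(q-q')\|\le\|\theta(q)-\theta(q')\|\le\|A(q-q')\|.\tag{14}$$

**Upper bound.** Fix $y\in\mathcal Y$ and an index $i_0$ in its band. For a profile $q$, let $s_i=q_i$ if $i\le i_0$ and $s_i=1-q_i$ otherwise. With $v=(i_0/n,-1)$, the function from Appendix B is

$$\gamma_v(q)=\frac1{n^2}\sum_i|i-i_0|\,s_i.$$

We have $\gamma_v(y)\le1/T$. If $r=\|\theta(q)-\theta^*\|$, then Eq.(14) gives $\gamma_v(q)\le1/T+3r$.

At most a fraction $3/K$ of the indices satisfy $|i-i_0|\le n/K$. Over the others, $\sum1/|i-i_0|\le2\log K=\log T$. By Cauchy–Schwarz,

$$\frac1n\sum_i\sqrt{s_i}\le\frac3K+\sqrt{(1/T+3r)\log T}.$$

If $h(q,q')\le\varepsilon$, then $|q_i'-q_i|\le2\varepsilon\sqrt{s_i}+\varepsilon^2$. Hence

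$$\|\theta(q')-\theta(q)\|\le\sqrt2\Big(\varepsilon^2+\frac{6\varepsilon}K+2\varepsilon\sqrt{(1/T+3r)\log T}\Big)\le r+O\big((\varepsilon^2+1/T)\log T\big).$$

With $\delta=T^{-2}$, this gives $\omega(\theta^*,\varepsilon^+)=O(T^{-1}\log^2T)$. Theorem 1 completes the upper bound.

**Lower bound.** As before, assume that no question is repeated. Some band receives at most $K$ questions in expectation. Take two profiles that are $0$ before this band and $1$ after it. Inside it, let them equal $\frac12$ and $\frac12+\beta$ respectively, with $\beta=1/(2\sqrt K)$.

By Eq.(4), each question in the band has affinity at least $1-2\beta^2$. The transcripts therefore have affinity at least $1-2\beta^2K=\frac12$. By Eq.(14), the two abilities are at least $K^{-3/2}/3$ apart. Le Cam's inequality gives root mean squared error at least $K^{-3/2}/24$ for one of these profiles, say $p$.

Draw independent $y_i\sim\mathrm{Bernoulli}(p_i)$. Then $y\in\mathcal Y$, and

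$$\mathbb E\|\theta(y)-\theta(p)\|^2\le\frac1{2nK}\le\Big(\frac{K^{-3/2}}{48}\Big)^2.$$

By the triangle inequality in $L^2$, some $y\in\mathcal Y$ has mean squared error at least $T^{-3/2}/48^2$. $\square$

*Proof of Proposition 2.* Here $\Phi$ is separable, with $I\preceq\nabla^2\Phi\preceq\frac54I$. By Eq.(4), $\omega(\vartheta,\varepsilon)\le\varepsilon/\sqrt d$.

Draw uniform signs $s\in\{\pm1\}^d$, and let $p=\frac12+\beta s_j$ on block $j$, where $\beta=\sqrt{d/T}/14$. Coordinate $j$ of $\theta(p)$ has sign $s_j$ and magnitude at least $0.8\beta/d$.

The Kullback–Leibler divergence between the transcripts before and after flipping $s_j$ is at most $22\beta^2$ times the expected number of questions in block $j$. Its average over $j$ and $s$ is at most $22\beta^2T/d\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

The estimate therefore gets at least $3d/8$ signs wrong in expectation. So it gets at least $d/4$ wrong with probability at least $1/6$. On that event its error is at least

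$$\frac{\sqrt d}2\cdot\frac{0.8\beta}d=\frac1{35\sqrt T}.$$

The assumed guarantee then forces $C\varepsilon/\sqrt d\ge1/(35\sqrt T)$. $\square$
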